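\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Viol}{\mathrm{Viol}}

\title{\bf Sample Complexity of Monotone Stochastic Nash Games\\ with Unshared Coupling Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone stochastic Nash games in which every player has its own constraints, jointly convex in the strategies of all players. Alizadeh, Jalilzadeh and Yousefian obtained the rate $\cO(\log K/\sqrt K)$ for the variational inequality formed by pooling such constraints. When the constraints are not shared, the pooled problem can miss every Nash equilibrium, and we ask what it costs to compute an actual equilibrium. The answer is governed by the coupling rank $m$, the number of linear functionals through which rival strategies enter the constraints. For each fixed $m\ge1$, the optimal rate from $K$ samples is $K^{-2/(m+3)}$ up to logarithmic factors. The rate of the variational inequality therefore survives at rank one and at no higher rank. For strongly monotone games the optimal rate is $K^{-2/(m+1)}$. If each constraint is convex only in its owner's strategy, these rates become $K^{-1/(m+1)}$ and $K^{-1/m}$. The upper bounds give exactly feasible points and do not depend on the dimension or on the numbers of players and constraints. The lower bounds hold for all randomized methods.
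\end{abstract}

\section{Introduction}\label{sec:intro}
In many noncooperative models, one agent's decision limits what another may do, although the first agent is not responsible for that limit. A farm's irrigation is bounded by the water that upstream users leave in the river, but this bound is not part of the upstream users' problem. A stochastic game of this kind is formulated in \cite{AJY}. There are $N$ players, and player $i$ faces the following problem.
\begin{tcolorbox}
\vspace{-0.15in}
\begin{align}\label{game}
\min_{x_i\in\mathcal X_i(x_{-i})}\quad & H_i(x)\triangleq\E[h_i(x_i,x_{-i},\xi)]\tag{P$_i$}\\
\text{where}\quad & \mathcal X_i(x_{-i})\triangleq\{y_i\in X_i\mid g_{i,\ell}(y_i,x_{-i})\le0,\ \ell=1,\dots,J_i\}.\notag
\end{align}
\end{tcolorbox}
\noindent Here $x\in X\triangleq\prod_iX_i\subseteq\R^n$, each $g_{i,\ell}:\R^n\to\R$ is jointly convex, and the mapping $F\triangleq(\nabla_{x_1}H_1;\dots;\nabla_{x_N}H_N)$ is monotone and observed through unbiased samples.

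The method of \cite{AJY} solves the variational inequality (VI) for $F$ over the pooled set $\{x\in X\mid g_{i,\ell}(x)\le0\ \forall i,\ell\}$, and \cite[Remark~1]{AJY} identifies its solutions with the Nash equilibria. These solutions are indeed equilibria if every constraint is imposed on all the players whose strategies it involves. Otherwise the two solution sets can be disjoint.

\begin{example}\label{ex}
Player 1 minimizes $x_1^2/2$ over $[0,2]$ subject to $x_1\ge x_2$. Player 2 minimizes $(x_2-1)^2/2$ over $[0,1]$. The only equilibrium is $(1,1)$. The only solution of the pooled VI is $(\frac12,\frac12)$, where player 2 gains $\frac18$ by deviating.
\end{example}

The example does not affect the rate of \cite{AJY} for the VI, but it raises two questions about the game. \emph{Can an actual equilibrium of \eqref{game} be computed at the same rate? And if joint convexity does not turn the game into a VI, does it help at all?}

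\medskip
\noindent\textbf{Existing methods and research gap.}
For a fixed set described by functional constraints, stochastic monotone VIs can be solved with $\tilde\cO(\epsilon^{-2})$ samples \cite{AJY,BDK,CN}. The game \eqref{game} is instead a quasi-variational inequality \cite{Harker}. The rate statements that we know for such problems combine strong monotonicity or quadratic growth with the requirement that the feasible set move slowly enough to give a contraction \cite{NS,AJ}. On the negative side, games with unshared constraints may have no equilibrium \cite{JK}, and even convex-concave minimax problems become PPAD-hard when the two players have different constraints \cite{BCCF}. We know of no matching upper and lower sample bounds for \eqref{game} outside the contractive regime.

Two earlier lines of work are close to our approach. Nabetani, Tseng and Fukushima \cite{NTF} describe the equilibria of games with shared constraints by families of VIs indexed either by prices or by quantities. For bimatrix games whose payoff matrices have a sum of low rank, a grid over a few parameters gives an approximation scheme \cite{KT}, and rank one is solved by bisection \cite{AGMSS}.

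\begin{table}[t]
\centering\small
\caption{Oracle calls needed for accuracy $\epsilon$, up to logarithmic factors, for fixed $m\ge1$}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Ref. & Constraints & Merely monotone & Strongly monotone\\ \hline
\cite{AJY,BDK,CN} & fixed feasible set & $\tilde\cO(\epsilon^{-2})$ & --\\ \hline
Theorems \ref{thm:upper}, \ref{thm:lower} & rank $m$, jointly convex & $\tilde\Theta(\epsilon^{-(m+3)/2})$ & $\tilde\Theta(\epsilon^{-(m+1)/2})$\\ \hline
Theorems \ref{thm:own}, \ref{thm:lower} & rank $m$, convex in own strategy & $\tilde\Theta(\epsilon^{-(m+1)})$ & $\tilde\Theta(\epsilon^{-m})$\\ \hline
\end{tabular}
\end{table}

\medskip
\noindent\textbf{Main contributions.}
We answer both questions in terms of the coupling rank $m$ of Definition~\ref{def:rank}. Table~\ref{tab} summarizes the results.

\smallskip
\noindent(i) {\it A method that needs no contraction.} We index a family of monotone problems by the \emph{sum} of a quantity and its price. Joint convexity makes the error of interpolating their solutions quadratic in the mesh, although neither $F$ nor the constraints are smooth. A mesh of order $\sqrt\epsilon$ is therefore enough.

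\smallskip
\noindent(ii) {\it Matching lower bounds.} For the dual gap, no randomized method improves on our bound by more than one logarithmic factor. The hard games have two players and $m$ affine constraints. Thus one unshared affine constraint costs only logarithmic factors, and each further one costs a factor $\epsilon^{-1/2}$.

\smallskip
\noindent(iii) {\it The value of joint convexity.} Without it, the factor $\epsilon^{-(m-1)/2}$ paid for the coupling becomes $\epsilon^{-(m-1)}$, and this is again tight. Joint convexity buys exactly a square root.

\medskip
\noindent\textbf{Outline of the paper.}
Section~\ref{sec:prelim} fixes the assumptions and the error metrics. Section~\ref{sec:alg} describes the method and Section~\ref{sec:rate} analyzes it. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes. The lemmas are proved in Section~\ref{sec:app}.

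\section{Preliminaries}\label{sec:prelim}
Norms are Euclidean unless indicated, and $\Pi$ denotes projection.

\begin{definition}[Coupling rank]\label{def:rank}
The game has coupling rank at most $m$ if there is a matrix $A\in\R^{m\times n}$ such that $Ax=Ax'$ implies $g_{i,\ell}(\cdot,x_{-i})=g_{i,\ell}(\cdot,x'_{-i})$ for all $i$ and $\ell$.
\end{definition}
This covers games with $m$ affine coupled constraints and any number of uncoupled ones. It also covers games with any number of nonlinear constraints that involve rivals only through $m$ decision variables, such as $m$ upstream withdrawals. We take $A$ as given. With $A^\dagger$ the pseudoinverse, define
\[
f(y,s)\triangleq\max_{i,\ell}g_{i,\ell}\big(y_i,(A^\dagger s)_{-i}\big),\qquad \cK(s)\triangleq\{y\in X\mid f(y,s)\le0\}.
\]
Since $AA^\dagger A=A$, we have $\cK(Ax)=\prod_i\mathcal X_i(x_{-i})$. The equilibria of \eqref{game} are thus the solutions of the following problem.
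\begin{tcolorbox}
\vspace{-0.15in}
\begin{align}\tag{\bf SQVI}
\text{Find }x\in\cK(Ax)\quad\text{such that}\quad F(x)^T(y-x)\ge0\quad\text{for all }y\in\cK(Ax).
\end{align}
\end{tcolorbox}

\begin{assumption}[Problem properties]\label{as:prob}
There are constants $D,C_f,\sigma>0$ and $\mu\in[0,1]$ with the following properties.

\noindent(i) Each $X_i$ is nonempty, compact and convex, $X$ has diameter at most $D$, and $AX\subseteq Z\triangleq[-D,D]^m$.

\noindent(ii) $F$ is continuous, and $(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2$ for $x,y\in X$. The value $\mu=0$ is allowed.

\noindent(iii) For every $x\in X$ there is $y\in X$ with $f(y,Ax)\le-\sigma$.

\noindent(iv) Each $g_{i,\ell}$ is jointly convex, so that $f$ is convex. The subgradients of $f$ have norm at most $C_f$ on $X\times Z$.
\end{assumption}

\begin{remark}
Condition (iii) is Slater's condition for the problems \eqref{game}. A Slater point of the pooled set would not even ensure existence. If $[0,2]$ is replaced by $[0,\frac12]$ in Example~\ref{ex}, the pooled set has such a point and the game has no equilibrium.
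\end{remark}

\begin{assumption}[Random samples]\label{as:oracle}
An oracle call at $(x,s)\in X\times Z$ returns $f(x,s)$, a subgradient $\tilde\nabla f(x,s)$, and $F(x,\xi)$ for a fresh independent $\xi$. Moreover, $\E[F(x,\xi)]=F(x)$ and $\E\|F(x,\xi)\|^2\le C_F^2$.
\end{assumption}

The notation $\cO(\cdot)$ hides constants that depend only on $m,D,C_F,C_f,\sigma$. Throughout, $m\ge1$ and $0<\epsilon\le\min\{\frac12,C_FD\}$.

\begin{definition}[Error metrics]
For $x\in X$, the violation, the dual gap and the largest unilateral gain are
\begin{gather*}
\Viol(x)\triangleq[f(x,Ax)]_+,\qquad \Gap(x)\triangleq\sup_{y\in\cK(Ax)}F(y)^T(x-y),\\
\Gain(x)\triangleq\max_i\sup_{y_i\in\mathcal X_i(x_{-i})}\{H_i(x)-H_i(y_i,x_{-i})\}.
\end{gather*}
\end{definition}
For uncoupled constraints, $\Gap$ is the dual gap used in \cite{AJY}. At feasible points it controls the gain.

\begin{lemma}\label{lem:gain}
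If $\Viol(x)=0$ and $\Gap(x)\le\epsilon$, then $\Gain(x)\le\epsilon(1+\ln(C_FD/\epsilon))$.
\end{lemma}

We enforce the constraints through a slightly tightened exact penalty,
\[
P(y,s)\triangleq\Lambda[f(y,s)+\theta]_+,\qquad\Lambda\triangleq\frac{4C_FD}{\sigma},\qquad\theta\triangleq\frac{\epsilon}{2\Lambda}.
\]

\begin{lemma}\label{lem:pen}
Let $\bar x\in X$ and $\bar s=A\bar x$. Suppose that
\begin{equation}\label{eq:cert}
F(y)^T(\bar x-y)+P(\bar x,\bar s)-P(y,\bar s)\le\epsilon/4\qquad\text{for all }y\in X.
\end{equation}
Then $\Viol(\bar x)=0$ and $\Gap(\bar x)\le\epsilon$.
\end{lemma}

\section{Algorithm outline}\label{sec:alg}
We treat $s$ as a free variable and restore the equation $s=Ax$ by a search over a parameter $p\in[-2D,2D]^m$. Let $\rho\triangleq\Lambda C_f/D$. For $\bar z=(\bar x,\bar s)$ and $z=(y,s)$ in $X\times Z$, define
\[
Q_p(z)\triangleq P(y,s)+\tfrac\rho2\|s-p\|^2,\qquad E_p(\bar z,z)\triangleq F(y)^T(\bar x-y)+Q_p(\bar z)-Q_p(z).
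\]
We call $\bar z$ a \emph{$\delta$-solution at $p$} if $E_p(\bar z,z)\le\delta$ for all $z\in X\times Z$. Since $Q_p$ is convex, finding one is a monotone problem. One oracle call gives the subgradient
\[
\tilde\nabla Q_p(z)=\Lambda\,\mathbf 1\{f(z)+\theta>0\}\,\tilde\nabla f(z)+(0,\rho(s-p)),\qquad\|\tilde\nabla Q_p(z)\|\le4\sqrt m\,\rho D.
\]
Fix a failure probability $\alpha\in(0,1)$, and set
\[
\bar R\triangleq3\sqrt m\,D,\qquad G\triangleq3C_F+4\sqrt m\,\rho D,\qquad\bar\mu\triangleq\min\{\mu,\rho\}.
\]
The diameter of $X\times Z$ is at most $\bar R$. Let $S$ be the least positive integer with $2^S\epsilon/8\ge G\bar R$. Let $q\ge2$ be the least power of two with $q\ge4D\sqrt{\rho m/\epsilon}$, and put $\iota\triangleq\ln(2S(q+1)^m/\alpha)\ge1$. For $k=0,\dots,S$, let
\[
\delta_k\triangleq2^{S-k}\frac\epsilon8,\quad R_k\triangleq\min\Big\{\bar R,\,7\sqrt{\delta_k/\bar\mu}\Big\},\quad T_k\triangleq\Big\lceil\frac{36R_k^2G^2\iota}{\delta_k^2}\Big\rceil,\quad\gamma_k\triangleq\frac{R_k}{G\sqrt{T_k}},\quad B_k\triangleq C_F\sqrt{\frac{T_k}\iota},
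\]
where $R_k=\bar R$ if $\mu=0$.

Algorithm~\ref{alg:inner} computes an $\epsilon/8$-solution at $p$. It is stochastic approximation with truncated samples, as in \cite{NNTJ}, restarted on shrinking balls, as in \cite{JN}. Algorithm~\ref{alg:outer} searches over $p$. It uses piecewise linear interpolation \cite{Eaves} and the bisection principle of \cite{HPV,CD}.

\begin{algorithm}[t]
\caption{Stochastic approximation at a parameter $p$}\label{alg:inner}
\begin{algorithmic}[1]
\State Choose $x^0\in X$ and set $z^0:=(x^0,\Pi_Z[p])$
\For{$k=1,\dots,S$}
\State $\mathcal D_k:=\{z\in X\times Z\mid\|z-z^{k-1}\|\le R_k\}$ and $z_0:=z^{k-1}$
\For{$t=0,\dots,T_k-1$}
\State Call the oracle at $z_t=(x_t,s_t)$ and set $\hat F_t:=F(x_t,\xi_t)\,\mathbf 1\{\|F(x_t,\xi_t)\|\le B_k\}$
\State $z_{t+1}:=\Pi_{\mathcal D_k}\big[z_t-\gamma_k\big((\hat F_t,0)+\tilde\nabla Q_p(z_t)\big)\big]$
\EndFor
\State $z^k:=T_k^{-1}\sum_{t=0}^{T_k-1}z_t$
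\EndFor
\State \Return $(x_p,s_p):=z^S$
\end{algorithmic}
\end{algorithm}

Divide $[-2D,2D]^m$ into $q^m$ equal cells and take the standard (Kuhn) triangulation of this grid. To \emph{evaluate} a grid point $p$ is to run Algorithm~\ref{alg:inner} at $p$, once only, and to store its output and the mismatch
\[
\Phi(p)\triangleq s_p-Ax_p.
\]
We extend $\Phi$ affinely over every simplex whose vertices have been evaluated. If $\Phi$ has no zero on the boundary of a box, its Brouwer degree on the box is determined by the boundary values. Computing the degree therefore needs no further oracle calls.

\begin{algorithm}[t]
\caption{Bisection over the parameter}\label{alg:outer}
\begin{algorithmic}[1]
\State Set $\mathcal B:=[-2D,2D]^m$ and evaluate the grid points of $\partial\mathcal B$
\While{$\Phi$ has no zero on $\partial\mathcal B$ and $\mathcal B$ is not a single cell}
\State Cut $\mathcal B$ in half across a longest side and evaluate the grid points of the cut
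\State If $\Phi$ has a zero on the cut, replace $\mathcal B$ by either half
\State Otherwise, replace $\mathcal B$ by a half on which $\Phi$ has nonzero degree
\EndWhile
\State Find evaluated vertices $p_\nu$ of one simplex and convex weights $\lambda_\nu$ with $\sum_\nu\lambda_\nu\Phi(p_\nu)=0$
\State \Return $\bar x:=\sum_\nu\lambda_\nu x_{p_\nu}$
\end{algorithmic}
\end{algorithm}

\begin{remark}
The obvious search parameter is $s$ itself. However, the shadow price of $s$ can jump between neighboring grid points, and the interpolation error is then linear in the mesh. At an exact solution of our subproblem the shadow price is $\rho(p-s_p)$, so $p$ is the quantity plus $1/\rho$ times its price. Joint convexity makes the relation between quantity and price monotone, and $p$ is Minty's parameter \cite{Minty} for this relation. In this parameter neither the quantity nor the price can jump.
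\end{remark}

\section{Convergence and rate analysis}\label{sec:rate}
We begin with three lemmas on the two algorithms. The cost of the search is expressed through
\[
\Gamma_m(q)\triangleq\begin{cases}\ln q,&m=1,\\ q^{m-1},&m\ge2.\end{cases}
\]

\begin{lemma}\label{lem:stage}
Conditionally on the past, with probability at least $1-2e^{-\iota}$, stage $k$ of Algorithm~\ref{alg:inner} satisfies $E_p(z^k,z)\le\delta_k$ for all $z\in\mathcal D_k$.
\end{lemma}

\begin{lemma}\label{lem:inner}
Algorithm~\ref{alg:inner} makes $\cO\big(\iota/(\epsilon(\epsilon+\mu))\big)$ oracle calls. With probability at least $1-\alpha/(q+1)^m$, it returns an $\epsilon/8$-solution at $p$.
\end{lemma}

\begin{lemma}\label{lem:search}
For every realization of the samples, Algorithm~\ref{alg:outer} is well defined and evaluates $\cO(\Gamma_m(q))$ grid points.
\end{lemma}

The next inequality is the source of the square root. It requires no continuity of $p\mapsto x_p$, which may well fail for a merely monotone $F$.

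\begin{proposition}[Interpolation error]\label{prop:interp}
Let $z_\nu=(x_\nu,s_\nu)$ be a $\delta$-solution at $p_\nu$ for finitely many indices $\nu$. Let $\bar x,\bar s,\bar p$ be the averages of $x_\nu,s_\nu,p_\nu$ with convex weights $\lambda_\nu$. Then, for all $y\in X$,
\[
F(y)^T(\bar x-y)+P(\bar x,\bar s)-P(y,\bar s)\le\delta+\frac\rho2\sum_\nu\lambda_\nu\|p_\nu-\bar p\|^2.
\]
\end{proposition}
\begin{proof}
Average the inequalities $E_{p_\nu}(z_\nu,(y,\bar s))\le\delta$ to obtain
\[
F(y)^T(\bar x-y)+\sum_\nu\lambda_\nu P(z_\nu)-P(y,\bar s)\le\delta+\frac\rho2\sum_\nu\lambda_\nu\big(\|\bar s-p_\nu\|^2-\|s_\nu-p_\nu\|^2\big).
\]
Joint convexity gives $\sum_\nu\lambda_\nu P(z_\nu)\ge P(\bar x,\bar s)$. On the right-hand side,
\[
\sum_\nu\lambda_\nu\|\bar s-p_\nu\|^2=\|\bar s-\bar p\|^2+\sum_\nu\lambda_\nu\|p_\nu-\bar p\|^2,\qquad\sum_\nu\lambda_\nu\|s_\nu-p_\nu\|^2\ge\|\bar s-\bar p\|^2.
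\]
Substituting these three relations proves the claim.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:prob} and~\ref{as:oracle}, Algorithm~\ref{alg:outer} makes
\begin{equation}\label{eq:upper}
\cO\left(\frac{\Gamma_m(\epsilon^{-1/2})}{\epsilon(\epsilon+\mu)}\,\log\frac1{\alpha\epsilon}\right)
\end{equation}
oracle calls. With probability at least $1-\alpha$, its output satisfies
\[
\Viol(\bar x)=0,\qquad\Gap(\bar x)\le\epsilon,\qquad\Gain(\bar x)\le\epsilon\big(1+\ln(C_FD/\epsilon)\big).
\]
\end{theorem}
\begin{proof}
We have $q=\cO(\epsilon^{-1/2})$ and $\iota=\cO(\log(1/(\alpha\epsilon)))$, so Lemmas~\ref{lem:inner} and~\ref{lem:search} give \eqref{eq:upper}. At most $(q+1)^m$ points are evaluated, each with fresh samples. Hence, with probability at least $1-\alpha$, every evaluation returns an $\epsilon/8$-solution.

On this event, apply Proposition~\ref{prop:interp} to the final simplex. The equation $\sum_\nu\lambda_\nu\Phi(p_\nu)=0$ says that $\bar s=A\bar x$. Each coordinate of the points $p_\nu$ ranges over an interval of length $4D/q$, so its variance under the weights $\lambda_\nu$ is at most $4D^2/q^2$. Therefore
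\[
\frac\rho2\sum_\nu\lambda_\nu\|p_\nu-\bar p\|^2\le\frac{2\rho mD^2}{q^2}\le\frac\epsilon8.
\]
Thus \eqref{eq:cert} holds, and Lemmas~\ref{lem:pen} and~\ref{lem:gain} complete the proof.
\end{proof}

For $m=1$ and $\mu=0$, the dual gap after $K$ calls is $\cO(\log K/\sqrt K)$ at any fixed confidence level. This is the rate that \cite{AJY} gives for the pooled VI.

\begin{remark}
Shared constraints need not be counted in the rank. If a convex constraint $g(x)\le0$ is imposed on every player, omit it from Definition~\ref{def:rank} and put $g(y)$ in its place in the maximum defining $f(y,s)$. At a feasible $x$, the admissible unilateral deviations are still exactly those in $\cK(Ax)$. Theorem~\ref{thm:upper} then holds with the same proof whenever the new $f$ satisfies Assumption~\ref{as:prob}.
\end{remark}

For comparison, we now replace Assumption~\ref{as:prob}(iv) by the following weaker condition.

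\smallskip
\noindent(iv$'$) Each $g_{i,\ell}$ is convex in $x_i$. On $X\times Z$, the subgradients of $f(\cdot,s)$, which the oracle returns, have norm at most $C_f$, and $f(y,\cdot)$ is $C_f$-Lipschitz.

\begin{theorem}[Upper bound without joint convexity]\label{thm:own}
With \textup{(iv$'$)} in place of \textup{(iv)}, a variant of Algorithm~\ref{alg:outer} has the guarantees of Theorem~\ref{thm:upper}, with $\Gamma_m(\epsilon^{-1})$ in place of $\Gamma_m(\epsilon^{-1/2})$.
\end{theorem}
\begin{proof}
Place the grid on $Z$, with $q\ge2$ the least power of two such that $q\ge32\sqrt m\,\rho D^2/\epsilon$. Run Algorithm~\ref{alg:inner} with $Z$ replaced by $\{p\}$, so that $s_p=p$. The function $Q_p$ is convex on $X\times\{p\}$, so Lemmas~\ref{lem:stage} and~\ref{lem:inner} hold on this set. Since $\Phi(p)=p-Ax_p$ and $Ax_p\in Z$, the sign condition \eqref{eq:sign} in the proof of Lemma~\ref{lem:search} holds on the faces of $Z$. That lemma therefore remains valid.

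With probability at least $1-\alpha$, every vertex $p$ of the final simplex satisfies
\[
F(y)^T(x_p-y)+P(x_p,p)-P(y,p)\le\epsilon/8\qquad\text{for all }y\in X.
\]
The point $\bar s=\sum_\nu\lambda_\nu p_\nu=A\bar x$ is within $2D\sqrt m/q$ of $p$. Replacing $p$ by $\bar s$ in both penalties costs at most $4\Lambda C_fD\sqrt m/q\le\epsilon/8$. Averaging and using the convexity of $P(\cdot,\bar s)$ gives \eqref{eq:cert}. The proofs of Lemmas~\ref{lem:gain} and~\ref{lem:pen} use convexity of $f$ only in its first argument, so they apply.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}
We reduce from a discrete fixed point problem. Let $V=\{0,\dots,q\}^m$. A map $\phi:V\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$ is a \emph{discrete Brouwer function} if $v+\phi(v)\in V$ for all $v$, and $\|\phi(v)-\phi(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$.

\begin{lemma}[Chen and Teng \cite{CT} for $m\ge2$]\label{lem:CT}
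For each $m\ge1$ there is $c_m>0$ such that the following holds for all sufficiently large $q$. Any randomized algorithm that finds a zero of every discrete Brouwer function on $V$ with probability at least $\frac12$ needs at least $c_m\Gamma_m(q)$ evaluations of the function.
\end{lemma}

Let $\Delta$ be the probability simplex in $\R^V$, and let $W\triangleq[-1,2]^m$. For $w\in\R^m$ put $\bar w=\Pi_{[0,1]^m}[w]$. Define the interpolation weights $\omega(w)\in\Delta$ and the maps $\Psi:\Delta\to\R^m$ and $\psi:\R^m\to\R^m$ by
\[
\omega_v(w)\triangleq\prod_{j=1}^m\big[1-|q\bar w_j-v_j|\big]_+,\qquad\Psi(\zeta)\triangleq\sum_{v\in V}\big[\zeta_v-2^{-m-1}\big]_+\phi(v),\qquad\psi\triangleq\Psi\circ\omega.
\]
The support of $\omega(w)$ has at most $2^m$ points. We say that $w$ \emph{locates a zero} if this support contains a zero of $\phi$.

\begin{lemma}\label{lem:psi}
Let $\phi$ be a discrete Brouwer function.

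\noindent\textup{(a)} $\|\Psi\|\le1$, and each value of $\Psi$ can be computed from at most $2^{m+1}$ values of $\phi$.

\noindent\textup{(b)} $\Psi$ is $2^{m/2+1}$-Lipschitz, while $\omega$ and $\psi$ are $2q\sqrt m$-Lipschitz.

\noindent\textup{(c)} $w+\psi(w)\in W$ for all $w\in W$.

\noindent\textup{(d)} If $w$ does not locate a zero, then $\|\psi(w)\|^2\ge1/(4m)$.
\end{lemma}

We construct two imitation games \cite{MT}, with the imitation enforced by constraints; coupled constraints are also the source of hardness in \cite{BCCF}. Player 1 is made to copy player 2, and player 2 wants to move away from the copy in the direction $\psi$. Let $\mu\in[0,\frac18]$, let $\epsilon$ be small in terms of $m$, and set
\[
b\triangleq\max\{2\mu,\,100m^2\epsilon\}\le\tfrac14,\qquad a\triangleq10m\sqrt{\epsilon/b}\le1,\qquad\text{so that}\qquad ba^2=100m^2\epsilon.
\]
In both games $x=(x_1,w)$ and $Ax=w$. Player 2 chooses $w\in W$, has no other constraint, and pays
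\[
H_2(x)=\tfrac b2\|w-M(x_1)\|^2.
\]
The map $M$ and the problem of player 1 are as follows.

\medskip
\noindent\textbf{Game I.} Let $q=\lfloor1/(40m^{3/2}\sqrt\epsilon)\rfloor$, $L=1+2aq\sqrt m$ and $\beta=1$. Player 1 chooses $x_1=u\in[-1,3]^m$ subject to the $m$ affine constraints $w_j-u_j\le0$. We set
\[
H_1(x_1)=\tfrac12\|u+2\cdot\mathbf 1\|^2,\qquad M(x_1)=u+a\psi(u),\qquad y_1(w)=w.
\]

\noindent\textbf{Game II.} Let $q=\lfloor1/\epsilon\rfloor$, $L=1+2^{m/2+1}$ and $\beta=bL^2$. Player 1 chooses $x_1=(t,u,\zeta)\in[0,1]\times W\times a\Delta$ subject to
\[
3\sqrt m\,\beta\big(\|u-w\|+a\|\zeta-a\,\omega(w)\|\big)-t\le0.
\]
We set
\[
H_1(x_1)=t+\tfrac\beta2\|x_1\|^2,\qquad M(x_1)=u+a\Psi(\zeta/a),\qquad y_1(w)=(0,w,a\,\omega(w)).
\]

In both games $y_1(w)$ is admissible for player 1 against $w$, and $M(y_1(w))=w+a\psi(w)$. The oracle returns $\nabla H_1$ exactly. For player 2 we use the Bernoulli masking of \cite{ACDFSW}:
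\begin{equation}\label{eq:mask}
F_2(x,\xi)=b(w-u)-\frac{\xi}{\pi}\,b\,(M(x_1)-u),\qquad\xi\sim\mathrm{Bernoulli}(\pi),\qquad\pi\triangleq(ba)^2.
\end{equation}
A response depends on $\phi$ only when $\xi=1$.

\begin{lemma}\label{lem:games}
Game I satisfies Assumptions~\ref{as:prob} and~\ref{as:oracle}, and Game II satisfies them with \textup{(iv$'$)} in place of \textup{(iv)}. The constants $D,C_F,C_f,\sigma$ can be chosen to depend only on $m$. In both games, if $x=(x_1,w)\in X$, $\Viol(x)\le\epsilon$ and $y_1=y_1(w)$, then
\begin{equation}\label{eq:sharp}
\nabla H_1(y_1)^T(x_1-y_1)\ge ba\|M(x_1)-M(y_1)\|-5m\epsilon.
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:locate}
In either game, suppose that $x=(x_1,w)\in X$ satisfies
\begin{equation}\label{eq:weak}
\Viol(x)\le\epsilon\qquad\text{and}\qquad\min\{\Gap(x),\Gain(x)\}\le\epsilon.
\end{equation}
Then $w$ locates a zero.
\end{proposition}
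\begin{proof}
Suppose not, and write $\psi=\psi(w)$, $y_1=y_1(w)$ and $d=M(x_1)-M(y_1)$. Lemma~\ref{lem:psi}(d) gives $ba^2\|\psi\|^2\ge25m\epsilon$. By Lemma~\ref{lem:psi}(c), the segment from $w$ to $w+a\psi$ lies in $W$.

The point $y=(y_1,w+\frac a2\psi)$ belongs to $\cK(Ax)$, and $F_2(y)=-\frac{ba}2\psi$. By \eqref{eq:sharp},
\[
\Gap(x)\ge F(y)^T(x-y)\ge-5m\epsilon+\tfrac14ba^2\|\psi\|^2\ge\tfrac54m\epsilon>\epsilon.
\]
By convexity of $H_1$ and \eqref{eq:sharp}, player 1 gains at least $ba\|d\|-5m\epsilon$ by moving to $y_1$. By moving to $w+a\psi$, player 2 gains
\[
\tfrac b2\big(\|a\psi+d\|^2-\|d\|^2\big)\ge\tfrac12ba^2\|\psi\|^2-ba\|d\|.
\]
The two gains sum to at least $\frac{15}2m\epsilon$, so $\Gain(x)>\epsilon$ as well. This contradicts \eqref{eq:weak}.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
For each $m\ge1$ there are positive constants $D,C_F,C_f,\sigma,c,\epsilon_0$, depending only on $m$, such that the following holds for all $\epsilon\le\epsilon_0$ and $\mu\in[0,\frac18]$. Suppose that a randomized method makes at most $K$ oracle calls and, on every game satisfying Assumptions~\ref{as:prob} and~\ref{as:oracle}, returns a point of $X$ satisfying \eqref{eq:weak} with probability at least $\frac23$. Then
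\[
K\ge c\,\frac{\Gamma_m(\epsilon^{-1/2})}{\epsilon(\epsilon+\mu)}.
\]
This holds already for two-player games in dimension $2m$ with $m$ affine constraints known to the method. With \textup{(iv$'$)} in place of \textup{(iv)}, the bound holds with $\Gamma_m(\epsilon^{-1})$, for two-player games whose dimension depends on $\epsilon$.
\end{theorem}
\begin{proof}
Given query access to $\phi$, simulate the method on Game I, or on Game II for the last claim. By \eqref{eq:mask} and Lemma~\ref{lem:psi}(a), a call needs no value of $\phi$ when $\xi=0$ and at most $2^{m+1}$ values when $\xi=1$. Abort if the number of calls with $\xi=1$ would exceed $6K\pi$. By Markov's inequality, this has probability at most $\frac16$. Otherwise, evaluate $\phi$ on the support of $\omega(w)$, where $(x_1,w)$ is the output.

By Proposition~\ref{prop:locate}, this procedure finds a zero with probability at least $\frac12$. Lemma~\ref{lem:CT} gives
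\[
6\cdot2^{m+1}K\pi+2^m\ge c_m\Gamma_m(q).
\]
For small $\epsilon$ we have $2^m\le\frac12c_m\Gamma_m(q)$. Also $\pi=100m^2b\epsilon=\cO(\epsilon(\epsilon+\mu))$. Inserting the two values of $q$ proves the two bounds.
\end{proof}

\begin{corollary}[Optimal rates]\label{cor}
Fix $m\ge1$, the constants of Theorem~\ref{thm:lower}, and success probability $\frac23$. Up to logarithmic factors, the smallest value of $\max\{\Viol,\Gap\}$ that $K$ oracle calls can guarantee is
\[
K^{-2/(m+3)}\ \text{ if }\mu=0,\qquad K^{-2/(m+1)}\ \text{ if }\mu\in(0,\tfrac18]\text{ is fixed}.
\]
Under \textup{(iv$'$)} the two rates are $K^{-1/(m+1)}$ and $K^{-1/m}$. The same statements hold for $\max\{\Viol,\Gain\}$.
\end{corollary}
\begin{proof}
Solve the bounds of Theorems~\ref{thm:upper}--\ref{thm:lower} for $\epsilon$. For the gain, apply the upper bounds with accuracy of order $\epsilon/\log(1/\epsilon)$.
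\end{proof}

\begin{remark}
The constraints of Game I can be written as the single jointly convex constraint $\max_j(w_j-u_j)\le0$. So no rate $K^{-c}$ with a fixed $c>0$ holds over all games \eqref{game}, even with two players, one constraint, and constants that may depend on the dimension.
\end{remark}

\section{Conclusion}\label{sec:conc}
With unshared constraints, the cost of an equilibrium is, up to logarithmic factors, the cost of one stochastic monotone problem times the cost of a fixed point search in $m$ dimensions. Joint convexity does not remove this search, but it coarsens the necessary mesh from $\epsilon$ to $\sqrt\epsilon$. Our bounds for the dual gap differ by one factor $\log(1/\epsilon)$, and we do not know whether this factor is needed. We have treated $m$ as fixed and have not optimized the constants that depend on it. The method is centralized, and each oracle call examines all the constraints, so it does not have the low iteration cost that \cite{AJY} obtains by sampling them.

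\section{Appendix}\label{sec:app}
\subsection{Proof of Lemma~\ref{lem:gain}}
Let $y_i\in\mathcal X_i(x_{-i})$, $y=(y_i,x_{-i})$ and $y^\tau=x+\tau(y-x)$. Since $x$ is feasible, $y^\tau\in\cK(Ax)$ for $\tau\in[0,1]$. Hence $\tau F(y^\tau)^T(x-y)=F(y^\tau)^T(x-y^\tau)\le\epsilon$. Assumption~\ref{as:oracle} gives $\|F\|\le C_F$ on $X$, so
\[
H_i(x)-H_i(y)=\int_0^1F(y^\tau)^T(x-y)\,d\tau\le\int_0^1\min\{C_FD,\epsilon/\tau\}\,d\tau=\epsilon\big(1+\ln(C_FD/\epsilon)\big).
\]
Taking the supremum over $y_i$ and $i$ proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:pen}}
If $y\in\cK(\bar s)$, then $P(y,\bar s)\le\Lambda\theta=\epsilon/2$. As $P\ge0$, \eqref{eq:cert} gives $\Gap(\bar x)\le3\epsilon/4$.

Let $v=f(\bar x,\bar s)+\theta$. We must show that $v\le\theta$, and may assume $v>0$. Since $\theta\le\sigma/2$, Assumption~\ref{as:prob}(iii) gives $\hat y\in X$ with $f(\hat y,\bar s)+\theta\le-\sigma/2$. Let $y=\bar x+\tau(\hat y-\bar x)$ with $\tau=v/(v+\sigma/2)$. Convexity of $f(\cdot,\bar s)$ gives $P(y,\bar s)=0$, and $\|\bar x-y\|\le2vD/\sigma$. Now \eqref{eq:cert} yields
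\[
\Lambda v\le\epsilon/4+2vC_FD/\sigma=\epsilon/4+\Lambda v/2.
\]
Thus $v\le\epsilon/(2\Lambda)=\theta$.\qed

\subsection{Proof of Lemma~\ref{lem:stage}}
We use the following consequence of \cite[Theorem~3.4]{Pinelis}. If $d_t$ are martingale differences in a Euclidean space with $\|d_t\|\le b_0$ and $\sum_t\E_t\|d_t\|^2\le v_0$ almost surely, then
\[
\mathbb P\Big(\Big\|\sum_td_t\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2v_0+2b_0r/3}\Big).
\]
Here $\E_t$ is the expectation conditional on the past. We drop the index $k$ from the parameters and put
\[
Y_t=\big(\hat F_t,\ \hat F_t^T(x_t-x_0)/R,\ \|\hat F_t\|^2/B\big),\qquad d_t=Y_t-\E_tY_t.
\]
Since $\|Y_t\|^2\le3\|\hat F_t\|^2$, we may take $b_0=4B$ and $v_0=3TC_F^2$. For $r=5C_F\sqrt{T\iota}$ we have $Br=5TC_F^2$ and $2v_0+2b_0r/3\le20TC_F^2$. So $\|\sum_td_t\|\le r$ with probability at least $1-2e^{-\iota}$. We work on this event and fix any $z=(y,s)\in\mathcal D$.

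The third component of $\sum_td_t$ gives $\sum_t\|\hat F_t\|^2\le TC_F^2+Br=6TC_F^2$. Hence the directions $g_t=(\hat F_t,0)+\tilde\nabla Q_p(z_t)$ satisfy $\sum_t\|g_t\|^2\le2TG^2$. Nonexpansiveness of the projection gives
\[
\sum_tg_t^T(z_t-z)\le\frac{R^2}{2\gamma}+\frac\gamma2\sum_t\|g_t\|^2\le\tfrac32RG\sqrt T.
\]
The truncation bias obeys $\|F(x_t)-\E_t\hat F_t\|\le C_F^2/B$. Writing $x_t-y=(x_t-x_0)+(x_0-y)$ and using the first two components of $\sum_td_t$, we obtain
\[
\sum_t(F(x_t)-\hat F_t)^T(x_t-y)\le\frac{2RTC_F^2}B+2Rr=12RC_F\sqrt{T\iota}\le4RG\sqrt{T\iota}.
\]
By monotonicity of $F$ and convexity of $Q_p$, the quantity $T\,E_p(z^k,z)$ is at most the sum of the left-hand sides of the last two displays. Therefore $E_p(z^k,z)\le6RG\sqrt{\iota/T}\le\delta_k$.\qed

\subsection{Proof of Lemma~\ref{lem:inner}}
The number of calls is at most
\[
S+36G^2\iota\sum_{k=1}^S\min\Big\{\frac{\bar R^2}{\delta_k^2},\frac{49}{\bar\mu\delta_k}\Big\}=\cO\Big(\frac{\iota}{\epsilon(\epsilon+\mu)}\Big),
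\]
because $\delta_k$ decreases geometrically to $\epsilon/8$ and $\bar\mu\ge\mu\min\{1,\rho\}$.

With probability at least $1-2Se^{-\iota}=1-\alpha/(q+1)^m$, the conclusion of Lemma~\ref{lem:stage} holds in every stage. On this event we show by induction that $z^k$ is a $\delta_k$-solution. For $k=0$ we have $E_p(z^0,z)\le G\bar R\le\delta_0$. Let $k\ge1$. If $R_k=\bar R$, then $\mathcal D_k=X\times Z$ and the claim is immediate. So suppose that $R_k=7\sqrt{\delta_k/\bar\mu}$.

Put $h=z^k-z^{k-1}$, with components $(h_x,h_s)$. The points $z'=z^k-h/3$ and $z''=z^{k-1}+h/3$ lie in $\mathcal D_k$. Strong monotonicity of $F$ and $\rho$-strong convexity of $Q_p$ in $s$ give
\[
3\delta_k=\delta_k+\delta_{k-1}\ge E_p(z^k,z')+E_p(z^{k-1},z'')\ge\tfrac\mu9\|h_x\|^2+\tfrac{2\rho}9\|h_s\|^2\ge\tfrac{\bar\mu}9\|h\|^2.
\]
Let $\tau_0=\sqrt{2\delta_k/\bar\mu}$. Since $\sqrt{27}+\sqrt2<7$, every point of $X\times Z$ within distance $\tau_0$ of $z^k$ lies in $\mathcal D_k$.

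It remains to consider a point $z^k+\tau d\in X\times Z$ with $d=(d_x,d_s)$, $\|d\|=1$ and $\tau>\tau_0$. Write $z^k=(x^k,s^k)$ and $\varphi(\tau)=E_p(z^k,z^k+\tau d)$. The ratio
\[
\frac{\varphi(\tau)}\tau=-F(x^k+\tau d_x)^Td_x-\frac{Q_p(z^k+\tau d)-Q_p(z^k)}\tau
\]
decreases in $\tau$ at rate at least $\mu\|d_x\|^2+\frac\rho2\|d_s\|^2\ge\bar\mu/2$. As $\varphi(\tau_0)\le\delta_k=\bar\mu\tau_0^2/2$,
\[
\varphi(\tau)\le\tau\Big(\frac{\delta_k}{\tau_0}-\frac{\bar\mu}2(\tau-\tau_0)\Big)=\delta_k-\frac{\bar\mu}2(\tau-\tau_0)^2\le\delta_k.
\]
This completes the induction.\qed

\subsection{Proof of Lemma~\ref{lem:search}}
Let $p$ be a grid point with $p_j=2D$. We claim that the $j$th coordinate of $s$ equals $D$ throughout Algorithm~\ref{alg:inner}. This is true of $z^0$. Suppose it is true of $z_t$ and of the center of $\mathcal D_k$. The corresponding coordinate of $\tilde\nabla Q_p(z_t)$ is at most $\Lambda C_f-\rho D=0$, so before projection the coordinate is at least $D$. If it were below $D$ after projection, resetting it to $D$ would give a strictly closer point of $\mathcal D_k$. Averaging also preserves the value $D$, and the claim follows.

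Since $Ax_p\in Z$, we get $\Phi_j(p)\ge0$. The opposite face is symmetric. By interpolation,
\begin{equation}\label{eq:sign}
p_j\Phi_j(p)\ge0\quad\text{on both faces of the initial box normal to }\mathbf e_j,\qquad j=1,\dots,m.
\end{equation}
If $\Phi$ has no zero on the boundary, then by \eqref{eq:sign} neither has $p\mapsto(1-\tau)\Phi(p)+\tau p$ for any $\tau\in[0,1]$. So $\Phi$ has degree one on the initial box. By additivity of the degree, after a cut containing no zero, one of the halves has nonzero degree. The loop therefore ends either with a zero on the evaluated boundary of $\mathcal B$, or with a single cell of nonzero degree whose vertices have all been evaluated. In both cases the required simplex exists.

The initial boundary has at most $2m(q+1)^{m-1}$ grid points. Passing from a cube with $q'$ cells per side to one with $q'/2$ takes $m$ cuts, each with at most $(q'+1)^{m-1}$ grid points. Summing over $q'=q,q/2,\dots,2$ gives $\cO(\Gamma_m(q))$.\qed

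\subsection{Proof of Lemma~\ref{lem:CT}}
For $m\ge2$ this is the main theorem of \cite{CT}, which bounds the randomized query complexity below by $(\Omega(q))^{m-1}$. A proposed zero can be checked with one query. By repetition, the choice of success probability, or of expected versus worst-case cost, therefore affects only $c_m$.

For $m=1$, take $\phi(v)=\operatorname{sign}(v^*-v)$ with $v^*$ uniform on $V$. A deterministic algorithm with $k$ queries has at most $3^k$ possible outputs, so it succeeds with probability at most $3^k/(q+1)$. Conditioning on the random seed extends this to randomized algorithms.\qed

\subsection{Proof of Lemma~\ref{lem:psi}}
(a) The coefficients in $\Psi(\zeta)$ sum to at most one, and fewer than $2^{m+1}$ of them are nonzero.

\noindent(b) We have $\|\Psi(\zeta)-\Psi(\zeta')\|\le\sum_v|\zeta_v-\zeta'_v|$, where the sum may be restricted to the at most $2^{m+2}$ indices with a nonzero coefficient at $\zeta$ or $\zeta'$. The Cauchy--Schwarz inequality gives the first claim. Since $\omega(w)$ is a product measure, $\|\omega(w)-\omega(w')\|_1\le2q\|w-w'\|_1\le2q\sqrt m\|w-w'\|$. This gives the other two.

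\noindent(c) If $w_j\le0$, every $v$ in the support of $\omega(w)$ has $v_j=0$ and hence $\phi_j(v)\ge0$. So $\psi_j(w)\ge0$. Likewise $\psi_j(w)\le0$ if $w_j\ge1$. Together with $|\psi_j|\le1$, this proves (c).

\noindent(d) Any two points of the support are within distance one in the maximum norm, so their values under $\phi$ are not opposite unit vectors. If none of these values is zero, then
\[
\|\psi(w)\|_1=\sum_v[\omega_v(w)-2^{-m-1}]_+\ge1-2^m2^{-m-1}=\tfrac12.
\]
The claim follows from $\|\psi(w)\|^2\ge\|\psi(w)\|_1^2/m$.\qed

\subsection{Proof of Lemma~\ref{lem:games}}
In both games $H_1$ is $\beta$-strongly convex, $M$ is $L$-Lipschitz by Lemma~\ref{lem:psi}(b), and $b\le bL\le bL^2\le\beta$. For Game I the last inequality follows from $\sqrt b\,L=\sqrt b+20m^{3/2}\sqrt\epsilon\,q\le1$. If two points $x,x'\in X$ differ by $(d_1,d_2)$, then
\[
(F(x)-F(x'))^T(x-x')\ge\beta\|d_1\|^2+b\|d_2\|^2-bL\|d_1\|\|d_2\|\ge\tfrac\beta2\|d_1\|^2+\tfrac b2\|d_2\|^2\ge\mu\|x-x'\|^2.
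\]
The sample \eqref{eq:mask} is unbiased. Its last term has second moment at most $(ba)^2/\pi=1$, since $\|M(x_1)-u\|\le a$. The other terms of $F$ and the diameter of $X$ are bounded in terms of $m$.

Slater's condition holds with $\sigma=1$, at $u=3\cdot\mathbf 1$ in Game I and at $(1,w,a\,\omega(w))$ in Game II. The constraints of Game I are affine, with gradients of norm $\sqrt2$. The constraint of Game II is convex in $x_1$, with subgradients of norm at most $1+6\sqrt m\,\beta$. Its Lipschitz constant in $w$ is at most $3\sqrt m\,\beta(1+2a^2q\sqrt m)$. Both are bounded in terms of $m$, because $\beta\le L^2$ and $\beta a^2q\le100m^2L^2$.

We turn to \eqref{eq:sharp}. In Game I the entries of $\nabla H_1(y_1)=w+2\cdot\mathbf 1$ lie in $[1,4]$, and $u_j-w_j\ge-\epsilon$ for every $j$. Hence
\[
\nabla H_1(y_1)^T(u-w)\ge\|u-w\|_1-5m\epsilon.
\]
This suffices because $ba\|M(u)-M(w)\|\le bL\|u-w\|\le\|u-w\|_1$.

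In Game II put $r=\|u-w\|+a\|\zeta-a\,\omega(w)\|$, so that $t\ge3\sqrt m\,\beta r-\epsilon$. Using $\|w\|\le2\sqrt m$ and $\|\omega(w)\|\le1$, we obtain
\[
\nabla H_1(y_1)^T(x_1-y_1)=t+\beta w^T(u-w)+\beta a\,\omega(w)^T(\zeta-a\,\omega(w))\ge t-2\sqrt m\,\beta r\ge\beta r-\epsilon.
\]
Finally, $a\le1$ gives $\|M(x_1)-M(y_1)\|\le Lr/a$, so $ba\|M(x_1)-M(y_1)\|\le bLr\le\beta r$.\qed

\end{document}
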